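# Null Boundary Controllability Of A One-dimensional Heat Equation With A Finite Mass Measure And A Time-dependent Conductivity Without Ellipticity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a rod governed by
$$\rho\,u_t=(\sigma(x,t)u_x)_x-q(x,t)\,\rho\,u,\qquad x\in(-1,1),\ t\in(0,T),$$
where $\rho$ is any finite positive measure, so that there may be infinitely many point masses. We assume only that $\sigma$ and $1/\sigma$ are positive and integrable, and that $\Gamma=\int_0^T\sup_x|q|\,dt$ is finite. Under a Dirichlet or Neumann condition at $x=-1$, and with one Dirichlet or Neumann control at $x=1$, every state in $L^2(\rho)$ is joined to zero at time $T$ by a weak solution. The cost is at most $\exp\big(C(1+\Gamma+\Theta^{-3})\big)$. Here $C$ is an absolute constant, $\Theta=\int_0^Tdt/(MR(t))$, $M$ is the total mass, and $R(t)=\int dx/\sigma$ is the total resistance. In this class the exponent $3$ cannot be lowered, although the classical exponent is $1$. The proof rests on total positivity and uses neither a spectral gap nor a Carleman estimate.

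**Keywords.** Heat equation, point masses, time-dependent coefficients, boundary control, control cost, total positivity.

**AMS subject classification.** 35K05, 35K65, 93B05, 15B48.

## 1. Introduction

The boundary null controllability of the one-dimensional heat equation goes back to Fattorini and Russell [6]. Its cost in a short time $T$ is of order $e^{C/T}$ [12, 24]. Carleman estimates allow regular time-dependent coefficients [10], coefficients of bounded variation in space [17] (see also [8]), and power-like degeneracies [5]. For time-independent coefficients much less is needed. Alessandrini and Escauriaza [1] treated measurable coefficients bounded above and below (see also [3]), and Martin, Rosier and Rouchon [19] replaced these bounds by integrability conditions.

Our subject is a rod whose heat capacity is a measure $\rho$ and whose conductivity varies in space and time with no regularity at all. Its temperature satisfies, in $Q=(-1,1)\times(0,T)$,
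$$\begin{cases}\rho\,u_t=(\sigma(x,t)u_x)_x-q(x,t)\,\rho\,u,\\ u(-1,t)=0\quad\text{or}\quad(\sigma u_x)(-1,t)=0,\\ u(x,0)=u^0(x).\end{cases}\tag{1.1}$$
At the right end we prescribe either the temperature or the flux:
$$u(1,t)=h(t)\qquad\text{or}\qquad(\sigma u_x)(1,t)=k(t).\tag{1.2}$$
An atom of $\rho$ is a point mass, which is heated by the jump of $\sigma u_x$ across it. We fix $\beta\in[0,1)$ and make the following assumptions.

**(H1)** $\rho$ is a finite positive Borel measure on $(-1,1)$, of total mass $M>0$.

**(H2)** $\sigma>0$, $\sigma\in L^1(Q)$ and $R\in L^1(0,T)$, where
$$R(t)=\int_{-1}^1\frac{\omega(x)}{\sigma(x,t)}\,dx,\qquad\omega(x)=\Big(\frac{\rho((-1,x])}{M}\Big)^{\beta}.$$
If $\beta>0$, we also require $\omega>0$ on $(-1,1)$ and the Neumann condition at $x=-1$.

**(H3)** $q$ is a Borel function, $|q(x,t)|\le\gamma(t)$, and $\Gamma=\int_0^T\gamma\,dt<\infty$.

The main case is $\beta=0$, where $\omega\equiv1$ and $R(t)$ is the total thermal resistance. Positive values of $\beta$ allow a strong degeneracy at $x=-1$. For $\rho=dx$ they cover every integrable $\sigma\ge(1+x)^\alpha$ with $\alpha<2$. This range is optimal, since $\sigma=(1+x)^2$ leads to the heat equation on a half-line, which is not null controllable [20].

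Hansen and Martinez [14] proved null controllability for one point mass and constant coefficients. Ben Amara and Bouzidi [4], whose paper is our starting point, obtained it for one mass between two rods with $H^2$ density and conductivity. Ammari and Bouzidi [2] considered finitely many masses. These works use the moment method and sharp eigenvalue asymptotics. They therefore need time-independent coefficients, and their estimates depend on the particular masses. It is natural to ask which features of the rod really govern its controllability.

We show that the total mass and the total resistance suffice. Put
$$\Theta=\int_0^T\frac{dt}{M\,R(t)}.$$
Under (H1)–(H3), every initial state is joined to zero by a weak solution, at a cost not exceeding
$$\mathcal C=\exp\big(C(1+\Gamma+\Theta^{-3})\big),\tag{1.3}$$
where $C$ depends only on $\beta$ (Theorem 5.1). For $\beta=0$, the number, sizes and positions of the masses play no role, and neither does any pointwise bound on $\sigma$. The solution is determined by its control when $\sigma$ is comparable to a function of $x$ alone. We do not claim uniqueness under (H2) only.

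The exponent $3$ is optimal for the class (Theorem 6.1). Starting from the homogeneous rod, one can raise the cost from $e^{C/T}$ to $e^{c/T^3}$ by *increasing* the conductivity of one segment at suitable moments. As applications of (1.3), we control concentrated densities moving along arbitrary paths, and we prove global null controllability for a class of quasilinear rods whose conductivity may grow arbitrarily fast with the temperature.

The main new step is that, in a chain of masses, any $n$ final temperatures can be cancelled by a control of duration $\delta$ and size $e^{Cn/\delta}$, uniformly over all normalized chains. The reason is that, by total positivity, this is no harder than cancelling $n$ or more successive readings at the far end. For a good choice of the $n$ masses, the remaining state is reduced by a factor $e^{-cn^2\delta}$. The two exponents balance at $n\sim\delta^{-2}$, which explains (1.3).

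Several tools are classical. Total positivity of chains and of their hitting matrices goes back to [11, 15, 23, 9]. We also use two arguments of Nash [21], the trace formula for volumes [25, Chapter V], and the iteration of Lebeau and Robbiano [16].

Section 2 defines weak solutions and chains of masses. Section 3 proves the decay estimate, and Section 4 solves the finite moment problem. The controllability theorem is proved in Section 5 and its optimality in Section 6. Section 7 contains the applications.

## 2. Functional Framework And Chains Of Point Masses

Let $\mathcal H=L^2(\rho)$. A *weak solution* of (1.1), with boundary temperature $h=u(1,\cdot)$ and boundary flux $k$, is a function $u$ with the following properties.

- For a.e. $t$, $u(\cdot,t)$ is locally absolutely continuous on $(-1,1]$.
- $\sqrt\sigma\,u_x\in L^2(Q)$, and $h/\sqrt R$ and $\sqrt R\,k$ belong to $L^2(0,T)$.
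- The map $t\mapsto u(\cdot,t)$ is weakly continuous from $[0,T]$ to $\mathcal H$.
- For every $t$ and every Lipschitz function $\varphi$,
$$\int(u(\cdot,t)-u^0)\varphi\,d\rho=\int_0^t\Big(k\,\varphi(1)-\int\sigma u_x\varphi'\,dx-\int qu\varphi\,d\rho\Big)dt'.\tag{2.1}$$

For the Dirichlet condition at $x=-1$, we require $u(-1,t)=0$ and take $\varphi(-1)=0$.

Suppose that $\sigma(x,t)/\sigma_0(x)$ is bounded above and below for some function $\sigma_0$. Then the usual energy argument shows that $u$ is determined by $u^0$ and either one of $h$, $k$. A weak solution vanishing at time $T$ thus solves both control problems in (1.2).

We shall approximate the rod by *chains*
$$m_i\dot u_i=F_i-F_{i-1}-m_iq_i(t)u_i\quad(1\le i\le N),\qquad F_i=g_i(t)(u_{i+1}-u_i).\tag{2.2}$$
Here $u_0=0$, and $u_{N+1}=v(t)$ is a bounded control. The masses $m_i$ are positive constants. The conductances $g_i$ are integrable, with $g_0\ge0$ and $g_i>0$ for $i\ge1$. Put
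$$\kappa_i=(m_1+\dots+m_i)^{-\beta}.$$
The chain is *normalized* if
$$\sum_{i=1}^Nm_i=1,\qquad\sum_{i=1}^N\frac1{\kappa_ig_i}\le2,\qquad g_N\le1,\qquad|q_i|\le\gamma,\tag{2.3}$$
and if $g_0=0$ when $\beta>0$. The sequence $\kappa_i$ is nonincreasing, $\kappa_1g_0=g_0$, and
$$\sum m_i\kappa_i^r\le\int_0^1s^{-r\beta}ds=\frac1{1-r\beta}\qquad(r>0,\ r\beta<1).\tag{2.4}$$
We write $b=1/(1-\beta)$.

Up to the end of Section 4, all chains are normalized. The constants $C,c>0$ depend only on $\beta$, and $\Gamma$ denotes the integral of $\gamma$ over the time interval concerned. The norms $\|\cdot\|_p$ refer to the weights $m_i$, and $U(t,s)$ is the propagator of (2.2) for $v=0$. We set
$$\mathcal E_t(f)=\sum_{i=0}^Ng_i(t)(f_{i+1}-f_i)^2,\qquad f_0=f_{N+1}=0.$$
The Cauchy–Schwarz inequality gives, for $1\le i<j\le N+1$,
$$|f_i-f_j|^2\le\kappa_i\Big(\sum_{l=i}^{j-1}\frac1{\kappa_lg_l}\Big)\sum_{l=i}^{j-1}g_l(f_{l+1}-f_l)^2.\tag{2.5}$$

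**Lemma 2.1.** *(i) Let $u(s)\ge0$ and $v\ge0$, and let $\bar u$ be the solution with the same data and $q_i=0$. Then $0\le e^{-\Gamma}\bar u\le u\le e^{\Gamma}\bar u$. For data of any sign,*
$$\|u(t)\|_\infty\le e^\Gamma\max(\|u(s)\|_\infty,\|v\|_\infty).$$

*(ii) For $0<\delta\le1$, we have $\|U(s+\delta,s)f\|_\infty\le e^{\Gamma+C/\delta}\|f\|_2$.*

**Proof.** The off-diagonal coefficients of (2.2) are nonnegative, so the comparison principle holds. The functions $\exp(\pm\int_s^t\gamma)\,\bar u$ are respectively a supersolution and a subsolution. Positive constants are supersolutions when $q_i=0$. This proves (i), and reduces (ii) to the case $q_i=0$.

By (2.5), $f_i^2\le2\kappa_i\mathcal E_t(f)$. Fix $r>1$ with $r\beta<1$. Then (2.4) gives $\|f\|_{2r}^2\le C\mathcal E_t(f)$, and Hölder's inequality yields
$$\|f\|_2^{2+2a}\le C\,\mathcal E_t(f)\,\|f\|_1^{2a},\qquad a=1-1/r.$$
The adjoint of $U$ is the propagator of the time-reversed chain, so (i) shows that $U$ contracts $\|\cdot\|_1$. If $\|f\|_1\le1$, the function $y=\|U(t,s)f\|_2^2$ therefore satisfies $\dot y\le-cy^{1+a}$. Hence $\|U(s+\delta,s)\|_{1\to2}\le C\delta^{-1/(2a)}$. Applying this to the time-reversed chain and taking adjoints proves (ii). $\square$

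## 3. Spectral Estimates And Decay

The eigenvectors of the chain change with time, so there are no modes to cancel. We use instead the temperatures of a few well-chosen masses.

**Theorem 3.1.** *Let $0<\delta\le1$ and $n\ge1$. There is a set $P\subset\{1,\dots,N\}$ with $\min(n,N)$ elements such that, whenever $w=U(s+2\delta,s)f$ vanishes on $P$,*
$$\|w\|_\infty\le\exp\big(\Gamma+Cn/\delta-cn^2\delta\big)\|f\|_\infty.$$

Write the uncontrolled chain as $\dot u=-\mathcal A(t)u$. The operator $\mathcal A(t)$ is self-adjoint, with quadratic form $\mathcal E_t(f)+\sum m_iq_if_i^2$. Let $\lambda_1(t)\le\dots\le\lambda_N(t)$ be its eigenvalues.

**Lemma 3.2.** *For $0\le l<N$, we have $\lambda_{l+1}(t)\ge cl^2-\gamma(t)$.*

**Proof.** The case $l=0$ is clear, so let $l\ge1$. The numbers
$$\xi_i=\sum_{j=i}^N\Big(m_j\kappa_j+\frac1{\kappa_jg_j}\Big)$$
decrease with $i$ and lie in $(0,b+2]$. Cutting this interval into $l$ equal parts divides the indices into at most $l$ groups of consecutive integers.

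Let $f$ vanish at the last index of each group. On a group $\{i_1,\dots,i_2\}$, (2.5) gives
$$\sum m_if_i^2\le\Big(\sum m_i\kappa_i\Big)\Big(\sum\frac1{\kappa_ig_i}\Big)\sum g_i(f_{i+1}-f_i)^2,$$
where all sums run over $i_1\le i<i_2$. The first two factors add up to $\xi_{i_1}-\xi_{i_2}\le(b+2)/l$. Thus $\mathcal E_t(f)\ge4l^2(b+2)^{-2}\|f\|_2^2$ on a subspace of codimension at most $l$. The min–max principle gives the result. $\square$

**Proof of Theorem 3.1.** If $n\ge N$, then $w=0$. Assume $n<N$.

Let $G(t)$ be the Gram determinant of $n+1$ independent uncontrolled solutions. The derivative of $-\frac12\log G$ is the trace of the compression of $\mathcal A(t)$ to their span. It is therefore at least $\lambda_1(t)+\dots+\lambda_{n+1}(t)$.

Take as data at time $s$ the first $n+1$ right singular vectors of $U(s+\delta,s)$. By Lemma 3.2, the singular values $s_1\ge s_2\ge\cdots$ of this operator satisfy
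$$s_{n+1}\le(s_1\cdots s_{n+1})^{1/(n+1)}\le e^{\Gamma-cn^2\delta}.$$
Now apply Lemma 2.1(ii) on $(s+\delta,s+2\delta)$, and recall that $\|f\|_2\le\|f\|_\infty$. We obtain a subspace $E$ of dimension $n$ such that, for every $f$,
$$U(s+2\delta,s)f=y+z,\qquad y\in E,\qquad\|z\|_\infty\le e^{\Gamma+C/\delta-cn^2\delta}\|f\|_\infty.$$

Write a basis of $E$ as the columns of an $N\times n$ matrix. Choose as $P$ a set of $n$ rows that maximizes the modulus of the determinant. Cramer's rule gives $\|y\|_\infty\le n\max_P|y_i|$ for $y\in E$. If $y+z$ vanishes on $P$, it follows that $\|y+z\|_\infty\le(n+1)\|z\|_\infty$. $\square$

## 4. Total Positivity And The Finite Moment Problem

We now show how to cancel the temperatures selected in Section 3.

**Theorem 4.1.** *Let $0<\delta\le1$, $t_1\ge s+\delta$ and $n\ge1$. Let $P\subset\{1,\dots,N\}$ have at most $n$ elements. For every state $u(s)=f$ there is a control $v$, vanishing outside $(s,s+\delta)$, such that $u_i(t_1)=0$ for $i\in P$ and*
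$$\|v\|_\infty\le e^{4\Gamma+Cn/\delta}\|f\|_\infty,\qquad\Gamma=\int_s^{s+\delta}\gamma\,dt.$$

By treating the positive and negative parts of $f$ separately, we may assume $0\le f\le1$. Divide $(s,s+\delta)$ into consecutive intervals $I_1,\dots,I_{2n}$ of length $\eta=\delta/(2n)$. Let $u^{(0)}$ be the uncontrolled solution starting from $f$. For $1\le j\le2n$, let $u^{(j)}$ be the solution starting from $0$ with $v=\mathbf 1_{I_j}$.

Define a matrix $K$, with columns $j=0,\dots,2n$, by
$$K_{ij}=\int_{I_i}(1+g_0)\,u^{(j)}_1\,dt\quad(1\le i\le2n),\qquad K_{2n+i,\,j}=u_i^{(j)}(t_1)\quad(1\le i\le N).$$
Its first $2n$ rows are successive readings at the far end. Its last $N$ rows are the final temperatures.

A matrix is *totally nonnegative* if all its minors are nonnegative. By the Cauchy–Binet formula, this property is preserved under products.

**Lemma 4.2.** *The matrix $K$ is totally nonnegative.*

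**Proof.** Let $B(t)$ be an integrable tridiagonal matrix with nonnegative off-diagonal entries. Then the propagator of $\dot X=B(t)X$ is totally nonnegative (compare [23]). Indeed, when a minor is differentiated, the off-diagonal entries of $B$ replace a row index $i$ by $i\pm1$. This either repeats an index or preserves the order of the indices. Hence the minors solve a linear system with nonnegative off-diagonal coefficients and nonnegative initial values.

The matrix $K$ sends $(a_0,\dots,a_{2n})$ to $(y_1,\dots,y_{2n},u(t_1))$, where $u=\sum a_ju^{(j)}$ and $y_i=\int_{I_i}(1+g_0)u_1\,dt$. We factor this map. The first factor is
$$(a_0,\dots,a_{2n})\mapsto(a_0f_1,\dots,a_0f_N,a_1,\dots,a_{2n}).$$
For $j=1,\dots,2n$ in turn, we perform three operations.

1. Insert a zero coordinate $y_j$ just before $u_1$.
2. Let $(y_1,\dots,y_j,u_1,\dots,u_N,a_j,\dots,a_{2n})$ evolve during $I_j$ by $\dot y_j=(1+g_0)u_1$ and by (2.2) with $v=a_j$. The other coordinates stay constant.
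3. Delete the coordinate $a_j$.

Finally, we let $u$ evolve without control until $t_1$. Each evolution is tridiagonal with nonnegative off-diagonal entries. The first factor, the insertions and the deletions are also totally nonnegative, and hence so is the product. $\square$

**Lemma 4.3.** *Let $A$ be a totally nonnegative matrix with columns $0,1,\dots,l$. Let $S$ be a set of $l$ rows for which the system*
$$\sum_{j=1}^lA_{ij}x_j=A_{i0},\qquad i\in S,\tag{4.1}$$
*has a unique solution $x$. Let $S'$ be a set of $l$ rows obtained by replacing some elements of $S$ by indices larger than $\max S$. Then the corresponding system for $S'$ has a solution $x'$ with $|x'_j|\le|x_j|$ for all $j$.*

**Proof.** Suppose first that all minors of $A$ are positive. It suffices to show that no $|x_j|$ increases when one row $i$ is replaced by a row $i'>i$.

Let $S_0$ be the set of unchanged rows and let $J=\{1,\dots,l\}\setminus\{j\}$. Write $[X\,|\,Y]$ for the minor with rows $X$ and columns $Y$, both taken in increasing order. Cramer's rule gives
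$$|x_j|=\frac{[S_0,i\,|\,J,0]}{[S_0,i\,|\,J,j]},\qquad|x'_j|=\frac{[S_0,i'\,|\,J,0]}{[S_0,i'\,|\,J,j]}.$$
Since $i<i'$ and $0<j$, Sylvester's determinant identity reads
$$[S_0,i\,|\,J,0]\,[S_0,i'\,|\,J,j]-[S_0,i\,|\,J,j]\,[S_0,i'\,|\,J,0]=[S_0\,|\,J]\,[S_0,i,i'\,|\,J,0,j].$$
The right side is positive, so $|x'_j|\le|x_j|$.

For the general case we use Whitney's theorem: every totally nonnegative matrix is a limit of matrices whose minors are all positive [22, Chapter 2]. Along such a sequence, the solutions of (4.1) converge to $x$. The solutions for $S'$ are then bounded, and any of their limit points has the required properties. $\square$

**Lemma 4.4.** *The block $(K_{ij})_{1\le i,j\le2n}$ is lower triangular, and*
$$\sum_{i=1}^{2n}K_{i0}\le2e^\Gamma,\qquad\sum_{i,j=1}^{2n}K_{ij}\le2e^\Gamma,\qquad K_{jj}\ge e^{-\Gamma-6b/\eta}\quad(1\le j\le2n).$$

**Proof.** The block is triangular because $u^{(j)}$ vanishes before $I_j$. By Lemma 2.1(i), it is enough to prove the inequalities for $q_i=0$ and $\Gamma=0$.

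Summing the equations of the chain gives
$$\frac d{dt}\sum m_iu_i=F_N-g_0u_1.$$
For $u=u^{(0)}$, the sum $\sum m_iu_i$ is initially at most $1$, and $F_N\le0$. For $u=\sum_{j\ge1}u^{(j)}$, it is initially zero, and $F_N\le g_N\le1$. In both cases $0\le u_i\le1$ and $\int_s^{s+\delta}g_0u_1\,dt\le1$. This gives the two upper bounds.

For the lower bound, consider $u=u^{(j)}$ on $I_j$. The differences $u_{i+1}-u_i$, $0\le i\le N$, solve a linear system with nonnegative off-diagonal coefficients. Their initial value is $(0,\dots,0,1)$. Hence $F_i\ge0$ for all $i$.

Put $L=5b/\eta$ and $\varepsilon=(e^L-1)^{-1}$, and define
$$a_i=u_i+\varepsilon,\qquad w_i=\log\frac{1+\varepsilon}{a_i}\in[0,L].$$
Note that $w_{N+1}=0$. With the convention $\kappa_{N+1}=0$, summation by parts gives
$$\frac d{dt}\sum_{i=1}^Nm_i\kappa_iw_i=-\sum_{i=1}^NF_i\Big(\frac{\kappa_i}{a_i}-\frac{\kappa_{i+1}}{a_{i+1}}\Big)+\frac{g_0u_1}{a_1}.$$
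We have $F_i\ge0$, $\kappa_{i+1}\le\kappa_i$, and $(a-a')^2/(aa')\ge\log^2(a/a')$ for positive $a,a'$. Together with (2.3), these show that the sum on the right is at least
$$\sum_{i=1}^N\kappa_ig_i(w_{i+1}-w_i)^2\ge\tfrac12w_1^2.$$
Integrating over $I_j$ and using (2.4), we get
$$\frac12\int_{I_j}w_1^2\,dt\le bL+\frac{K_{jj}}\varepsilon.$$

Suppose that $K_{jj}\le\varepsilon\eta$. Then the mean of $u_1$ on $I_j$ is at most $\varepsilon$. By Jensen's inequality, the mean of $w_1$ is at least $L-\log2$. Consequently
$$bL+1\ge\frac\eta2(L-\log2)^2\ge\frac{5b}2(L-2\log2),$$
which is impossible because $L\ge5$ and $b\ge1$. Thus $K_{jj}>\varepsilon\eta\ge e^{-6b/\eta}$. $\square$

**Proof of Theorem 4.1.** Divide $K$ by $2e^\Gamma$. Let $D_l$ be the largest minor of order $l$ of the triangular block. By Lemma 4.4,
$$D_l\le1,\qquad D_{2n}\ge p^{2n},\qquad\text{where }p=\tfrac12e^{-2\Gamma-12bn/\delta}.$$
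In particular, every $D_l$ is positive. The product of the $n$ ratios $D_l/D_{l-1}$, $n<l\le2n$, is at least $p^{2n}$. Hence $D_l/D_{l-1}\ge p^2$ for some $l>n$.

Choose rows $S$ and columns $J$ that realize this $D_l$. The entries of the inverse of this submatrix have modulus at most $D_{l-1}/D_l\le p^{-2}$. After the normalization we have $\sum_{i\in S}K_{i0}\le1$. Therefore the solution of
$$\sum_{j\in J}K_{ij}x_j=K_{i0},\qquad i\in S,$$
satisfies $|x_j|\le p^{-2}$.

Replace $|P|$ of the rows in $S$ by the rows $2n+i$, $i\in P$. Lemmas 4.2 and 4.3 provide numbers $x'_j$ with $|x'_j|\le p^{-2}$ such that
$$\sum_{j\in J}x'_j\,u_i^{(j)}(t_1)=u_i^{(0)}(t_1),\qquad i\in P.$$
The control $v=-\sum_{j\in J}x'_j\mathbf 1_{I_j}$ has the required properties. $\square$

## 5. Dirichlet And Neumann Boundary Control

The main result of the paper is the following.

**Theorem 5.1.** *Let $T>0$ and assume (H1)–(H3). For every $u^0\in\mathcal H$, System (1.1) has a weak solution with $u(\cdot,T)=0$ and*
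$$\iint_Q\sigma u_x^2\,dx\,dt+\int_0^T\Big(\frac{h^2}R+Rk^2\Big)dt\le\mathcal C^2\|u^0\|_{\mathcal H}^2.\tag{5.1}$$
*If $u^0$ is bounded, this solution also satisfies*
$$\|u\|_\infty+\|h\|_\infty+\|Rk\|_\infty\le\mathcal C\|u^0\|_\infty.\tag{5.2}$$
*Here $\mathcal C=\exp\big(C(1+\Gamma+\Theta^{-3})\big)$, and $C$ depends only on $\beta$.*

We first treat chains.

**Proposition 5.2.** *Consider a normalized chain on $(0,\theta)$, with $\theta\le1$. Every state $f$ can be driven to zero at time $\theta$ by a control satisfying*
$$\|v\|_\infty\le e^{5\Gamma+C\theta^{-3}}\|f\|_2.$$

**Proof.** Take $v=0$ on $(0,\theta/2)$. Divide $(\theta/2,\theta)$ into consecutive intervals of lengths $3\delta_j$, where $\delta_j=2^{-j}\theta/6$ and $j\ge1$. Let $\Gamma_j$ be the integral of $\gamma$ over the $j$-th interval. Let $X_j$ be the sup norm of the state at its left endpoint. Put $n_j=\lceil\Lambda\delta_j^{-2}\rceil$, with $\Lambda\ge1$ to be chosen.

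Theorem 3.1, applied with $n=n_j$ to the last two thirds of the $j$-th interval, gives a set $P$. Theorem 4.1 gives a control $v_j$, acting in the first third, which makes the state vanish on $P$ at the end of the interval. Together with Lemma 2.1(i), these results yield
$$\|v_j\|_\infty\le\exp\big(4\Gamma_j+C_1\Lambda\delta_j^{-3}\big)X_j,$$
$$X_{j+1}\le\exp\big(5\Gamma_j+(C_1\Lambda-c\Lambda^2)\delta_j^{-3}\big)X_j,$$
where $C_1$ depends only on $\beta$.

Fix $\Lambda$ so that $c\Lambda\ge9C_1$. Since $\delta_{j+1}^{-3}=8\delta_j^{-3}$, we obtain
$$X_{j+1}\le\exp\big(5\Gamma_j-C_1\Lambda\delta_{j+1}^{-3}\big)X_j.$$
Hence every $v_j$ is bounded by $\exp(5\sum_i\Gamma_i+C\theta^{-3})X_1$, and $X_1$ is estimated by Lemma 2.1(ii). As soon as $n_j\ge N$, the set $P$ contains all the indices and $X_{j+1}=0$. $\square$

**Proof of Theorem 5.1.** *Step 1: approximation by chains.* For $d\in\mathbb N^*$, let $\pi_d(x)=\lceil dx\rceil/d$. The image of $\rho$ under $\pi_d$ is $\sum_{i=1}^NM_i\delta_{x_i}$, with $M_i>0$ and $-1<x_1<\dots<x_N\le1$. Put $x_0=-1$ and $x_{N+1}=1$. Let $f_i$ and $q_i(t)$ be the $\rho$-averages of $u^0$ and $q(\cdot,t)$ over $\pi_d^{-1}(x_i)$.

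Define conductances by
$$\frac1{G_i}=\int_{x_i}^{x_{i+1}}\frac{dx}\sigma\quad(0\le i<N),\qquad\frac1{G_N}=R+\int_{x_N}^1\frac{dx}\sigma,$$
except that $G_0=0$ for the Neumann condition at $x=-1$. Thus the control acts through an additional resistance $R(t)$. Since $\sigma\in L^1(Q)$, the Cauchy–Schwarz inequality shows that $1/R$ and the $G_i$ are integrable.

Consider the chain with coefficients $M_i,G_i,q_i$. In the time variable $\tau=\int_0^tdt'/(MR)$, its coefficients become
$$m_i=M_i/M,\qquad g_i=RG_i,\qquad MRq_i.$$
This chain is normalized, because $\kappa_i^{-1}\le\omega$ on $(x_i,1)$ and $\kappa_N=1$. Its time interval is $(0,\Theta)$, and $\Gamma$ is unchanged.

Apply Proposition 5.2 with $\theta=\min(1,\Theta)$, and extend the control by zero. In the original variables, the chain is at rest at time $T$, and its control $v_d$ satisfies
$$\int_0^T\frac{v_d^2}R\,dt\le M\|v_d\|_\infty^2\le e^{10\Gamma+C\theta^{-3}}\|u^0\|_{\mathcal H}^2.\tag{5.3}$$

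*Step 2: uniform bounds.* Extend the values at the points $x_i$ to a function $u^d$, continuous in $x$, by requiring $\sigma u^d_x=F_i$ on $(x_i,x_{i+1})$. Put
$$k_d=F_N,\qquad h_d=u^d(1,\cdot)=v_d-Rk_d,\qquad\tilde u^d(x,t)=u^d(\pi_dx,t).$$
Summation by parts gives, for every admissible test function $\varphi$,
$$\frac d{dt}\int\tilde u^d\,(\varphi\circ\pi_d)\,d\rho=k_d\varphi(1)-\int\sigma u^d_x\varphi'\,dx-\int q\,\tilde u^d\,(\varphi\circ\pi_d)\,d\rho.\tag{5.4}$$
In the same way, using $2k_dh_d\le v_d^2/R-Rk_d^2$, we get
$$\frac d{dt}\|\tilde u^d\|_{\mathcal H}^2+2\int\sigma(u^d_x)^2dx+Rk_d^2\le\frac{v_d^2}R+2\gamma\|\tilde u^d\|^2_{\mathcal H}.$$
By Gronwall's lemma and (5.3), $\tilde u^d$ is bounded in $L^\infty(0,T;\mathcal H)$, and $(u^d,h_d,k_d)$ satisfies (5.1). If $u^0$ is bounded, Lemma 2.1(i) and the identity $Rk_d=v_d-h_d$ also give (5.2).

*Step 3: passage to the limit.* Along a subsequence, $\sqrt\sigma\,u^d_x$, $h_d/\sqrt R$ and $\sqrt R\,k_d$ converge weakly in $L^2$. Denote the limits by $\sqrt\sigma\,u_x$, $h/\sqrt R$ and $\sqrt R\,k$, and put $u=h-\int_x^1u_x$.

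For $a>-1$, the function $1/\sigma$ is integrable on $(a,1)\times(0,T)$. Hence $u^d\to u$ weakly in $L^1$ on this set, both for $dx\,dt$ and for $d\rho\,dt$. The same integrability and the energy bound give
$$\sup_{x\ge a}\int_0^T|\tilde u^d(x,t)-u^d(x,t)|\,dt\longrightarrow0.$$
Therefore $\tilde u^d\to u$ weakly-$*$ in $L^\infty(0,T;\mathcal H)$. When $\beta=0$ we may take $a=-1$, so a Dirichlet condition at $x=-1$ is preserved.

Integrate (5.4) over $(0,t)$. For every $t$, the right side converges to that of (2.1). Moreover, $\varphi\circ\pi_d\to\varphi$ uniformly, $\tilde u^d(\cdot,0)\to u^0$ in $\mathcal H$, and the test functions are dense in $\mathcal H$. So $\tilde u^d(\cdot,t)$ converges weakly in $\mathcal H$ for every $t$. The limit is a weakly continuous representative of $u$ which satisfies (2.1) and vanishes at $t=T$. The bounds (5.1) and (5.2) are preserved under weak limits. $\square$

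## 6. Optimality Of The Cost

In this section $\rho=dx$, $q=0$, $\beta=0$ and $u(-1,t)=0$. The type of control, Dirichlet or Neumann, is fixed.

**Theorem 6.1.** *There are $c,T_0>0$ with the following property. For every $T<T_0$ there exist a step function $\sigma\ge1$, with $3/2\le R\le2$, and a state with $\|u^0\|_\infty=1$, such that every control driving $u^0$ to zero at time $T$ has $L^1(0,T)$ norm at least $e^{c/T^3}$.*

Here $T/4\le\Theta\le T/3$. Thus the exponent $3$ cannot be lowered in (5.1) or in (5.2).

The idea is to make the segment $(0,\frac12)$ isothermal at $n$ equally spaced instants. Apart from a very small leak, only $n$ real numbers then pass from one side of the segment to the other.

Let $\mathcal V$ be the space of functions in $H^1(-1,1)$ that vanish at $-1$, and also at $1$ in the case of Dirichlet control. Let $S(t)$ be the semigroup associated with the form $\int f'^2$ on $\mathcal V$. For $0<\varepsilon<1$, let $\sigma_\varepsilon$ equal $\varepsilon^{-2}$ on $(0,\frac12)$ and $1$ elsewhere. Let $S_\varepsilon$ be the value at time $\varepsilon$ of the semigroup associated with $\int\sigma_\varepsilon f'^2$. Finally, let $\Pi$ be the orthogonal projection that replaces $f$ on $(0,\frac12)$ by its mean there. We write $\|\cdot\|$ for the norm of $L^2(-1,1)$.

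**Lemma 6.2.** *As $\varepsilon\to0$, $S_\varepsilon$ converges strongly to $\Pi$.*

**Proof.** The spectral theorem gives
$$\|S_\varepsilon f-f\|^2\le\varepsilon\int\sigma_\varepsilon f'^2,\qquad\varepsilon\int\sigma_\varepsilon\big((S_\varepsilon f)'\big)^2\le\|f\|^2.$$
By the first inequality, $S_\varepsilon f\to f$ when $f\in\mathcal V$ is constant on $(0,\frac12)$. Such functions are dense in the range of $\Pi$. By the second inequality and Poincaré's inequality,
$$\|S_\varepsilon(I-\Pi)\|=\|(I-\Pi)S_\varepsilon\|\le\sqrt\varepsilon.\qquad\square$$

**Proof of Theorem 6.1.** For small $T$, put
$$n=\lfloor(16\pi T)^{-2}\rfloor,\qquad\eta=T/n,\qquad\zeta=e^{-1/(16\eta)},\qquad\chi=\mathbf 1_{(-1,0)}.$$
The Davies–Gaffney estimate for the heat semigroup gives
$$\|\mathbf 1_{(1/2,1)}S(t)\chi\|\le e^{-1/(16t)}\le\zeta,\qquad0<t\le\eta.\tag{6.1}$$

The operator $B=\chi S(\eta)\chi$ is a compact nonnegative self-adjoint contraction. If $f\in H^1_0(-1,0)$ is extended by zero and $\|f\|=1$, Jensen's inequality gives $\langle Bf,f\rangle\ge e^{-\eta\|f'\|^2}$. By the min–max principle, the $n+1$ largest eigenvalues of $B$ are at least $e^{-\pi^2(n+1)^2\eta}$.

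In the span of the corresponding eigenvectors, choose a unit vector $\psi^0$ such that
$$\int_0^{1/2}S(\eta)B^j\psi^0\,dx=0,\qquad0\le j<n.\tag{6.2}$$
It is supported in $[-1,0]$, and our choice of $n$ gives
$$\|B^n\psi^0\|\ge e^{-4\pi^2n^2T}\ge\zeta^{1/4}.$$
By (6.1) and (6.2), $\|\Pi S(\eta)B^j\psi^0-B^{j+1}\psi^0\|\le\zeta$ for $j<n$. Using Lemma 6.2, we can therefore fix $\varepsilon\le\zeta^2/n$ so small that
$$\|(S_\varepsilon S(\eta))^j\psi^0-B^j\psi^0\|\le2n\zeta,\qquad0\le j\le n.\tag{6.3}$$

Let $\psi$ be the uncontrolled solution starting from $\psi^0$, for the conductivity that alternates between $1$ during a time $\eta$ and $\sigma_\varepsilon$ during a time $\varepsilon$. Its $L^2$ and $L^\infty$ norms are nonincreasing, and $\eta\le T\le n(\eta+\varepsilon)$. Hence, for small $T$,
$$\|\psi(T)\|\ge\zeta^{1/4}-2n\zeta\ge\tfrac12\zeta^{1/4},\qquad\|\psi(T)\|_\infty\le\|S(\eta)\psi^0\|_\infty\le\eta^{-1/2}.$$

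During the phases of conductivity $1$, (6.1) and (6.3) give $\|\psi(t)\|_{L^2(1/2,1)}\le3n\zeta$. The other phases in $(0,T)$ have total length at most $\zeta^2$. Thus
$$\|\psi\|_{L^2((1/2,1)\times(0,T))}\le4n\zeta.$$
On $(\frac12,1)$, the function $\psi$ solves the ordinary heat equation, with zero initial value and a homogeneous condition at $x=1$. Extend it by zero to $t<0$ and by reflection across $x=1$. Interior estimates then give
$$|\psi(1,t)|+|\psi_x(1,t)|\le Cn\zeta,\qquad0<t<T.$$

Let $\sigma(\cdot,t)$ be the above conductivity at time $T-t$, and let $u^0=\psi(T)/\|\psi(T)\|_\infty$. If $u(\cdot,T)=0$, integration by parts yields
$$\int u^0\psi(T)\,dx=\int_0^T\big(h(t)\psi_x(1,T-t)-k(t)\psi(1,T-t)\big)dt.$$
The boundary condition of $\psi$ leaves only the term containing the control. The left side is at least $\frac14\eta^{1/2}\zeta^{1/2}$. The $L^1$ norm of the control is therefore at least
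$$\frac{\eta^{1/2}}{4Cn}\,e^{n/(32T)}\ge e^{c/T^3}$$
for small $T$. $\square$

## 7. Moving Masses And Quasilinear Rods

So far the mass has been fixed and the conductivity has varied in time. Passing to the flux exchanges their roles.

**Corollary 7.1.** *Let $\varrho(x,t)>0$, with $\varrho,1/\varrho\in L^1(Q)$ and $\int_{-1}^1\varrho(x,t)\,dx\le M_*$ for a.e. $t$. Let $y^0$ be Lipschitz, with $y^0(-1)=0$. Then the problem*
$$\varrho\,y_t=y_{xx},\qquad y(-1,t)=0,\qquad y(\cdot,0)=y^0,\qquad y(\cdot,T)=0$$
*has a solution with $y_t,y_{xx}\in L^1(Q)$ and*
$$\|y_x\|_\infty\le\exp\big(C(1+(M_*/T)^3)\big)\,\|y^0_x\|_\infty,$$
*where $C$ is an absolute constant. In particular, both $y(1,\cdot)$ and $y_x(1,\cdot)$ are bounded.*

**Proof.** Apply Theorem 5.1 with $\rho=dx$, $\sigma=1/\varrho$, $q=0$, $\beta=0$, the Neumann condition at $-1$, and $u^0=y^0_x$. Then $\Theta\ge T/(2M_*)$. Put $y=\int_{-1}^xu$. Taking $\varphi(x)=\int_x^1\psi$ in (2.1), with $\psi$ bounded, shows that $y_t=u_x/\varrho$. The estimate follows from (5.2). $\square$

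Hansen and Martinez [13] obtain a point mass as the limit of a density $1/(2\varepsilon)$ on an interval of length $2\varepsilon$. Corollary 7.1 applies to
$$\varrho(x,t)=1+\sum_j\frac{M_j(t)}{2\varepsilon}\,\mathbf 1_{\{|x-\xi_j(t)|<\varepsilon\}},\qquad M_j\ge0.$$
If $\sum_jM_j(t)$ is bounded, the cost is independent of $\varepsilon$, of the number of masses, and of their measurable paths $\xi_j$.

We turn to the quasilinear equation
$$\rho\,u_t=(\sigma(x,t,u)u_x)_x-q(x,t,u)\,\rho\,u,\tag{7.1}$$
with either condition at $x=-1$. For equations of this type with smooth coefficients and no masses, Carleman estimates give local controllability [18]. Since (1.3) involves neither derivatives of $\sigma$ nor an upper bound for it, we obtain a global result.

**Theorem 7.2.** *Assume (H1), and suppose that Lebesgue measure is absolutely continuous with respect to $\rho$. Let $\sigma(x,t,r)$ and $q(x,t,r)$ be Borel functions, continuous in $r$ and bounded for bounded $r$. Suppose that*
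$$\inf\sigma>0,\qquad\sup_{x,t}|q(x,t,r)|=o\big(\log^{4/3}|r|\big)\quad\text{as }|r|\to\infty.$$
*Then, for every $T>0$ and every bounded $u^0$, Equation (7.1) has a bounded weak solution with initial value $u^0$ and $u(\cdot,T)=0$.*

**Proof.** Following the scheme of Fernández-Cara and Zuazua [7], we let the control time depend on the size of the potential. For $B>2$, put
$$q_B=1+\sup_{x,\,t,\,|r|\le B}|q(x,t,r)|,\qquad T_B=\min(T,q_B^{-1/4}),$$
and let $Z=\{z\in L^2(0,T_B;\mathcal H):|z|\le B\}$.

For $z\in Z$, consider the linear equation on $(0,T_B)$ with coefficients $\sigma(x,t,z)$ and $q(x,t,z)$. For this equation $\Theta\ge T_B\inf\sigma/(2M)$ and $\Gamma\le q_B^{3/4}$. Hence
$$\mathcal C\le\exp\big(C'q_B^{3/4}\big)=B^{o(1)},$$
where $C'$ is independent of $B$ and $z$. Fix $B$ so large that $\mathcal C\|u^0\|_\infty\le B$ for all $z\in Z$. The conductivities now lie between two fixed positive constants.

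Let $\Phi(z)$ be the set of weak solutions of the linear equation such that
$$u(\cdot,T_B)=0,\qquad|u|\le B,\qquad\|u_x\|_{L^2}+\|k\|_{L^2}\le B'.$$
It is a convex subset of $Z$. By Theorem 5.1, it is nonempty for a suitable $B'$ independent of $z$.

All these solutions are bounded in $L^2(0,T_B;H^1)$, and $\partial_t(\rho u)$ is bounded in $L^2(0,T_B;H^{-1})$. The embedding $H^1\subset\mathcal H$ is compact, and $u\mapsto\rho u$ embeds $\mathcal H$ in $H^{-1}$. By the Aubin–Lions lemma, the sets $\Phi(z)$ lie in one compact subset of $Z$.

If $z_j\to z$ in $Z$, a subsequence converges almost everywhere for $d\rho\,dt$, and hence for $dx\,dt$. The coefficients then converge boundedly almost everywhere. Together with the weak convergence of gradients and boundary fluxes, this allows us to pass to the limit in (2.1). So $\Phi$ has a closed graph.

The Kakutani–Fan theorem gives a function $u\in\Phi(u)$. Its extension by zero to $(T_B,T)$ is the required solution. $\square$

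## References

[1] G. Alessandrini, L. Escauriaza, Null-controllability of one-dimensional parabolic equations, *ESAIM Control Optim. Calc. Var.* 14 (2008), 284–293.

[2] K. Ammari, H. Bouzidi, Null boundary controllability of a one-dimensional heat equation with internal point masses and variable coefficients, arXiv:2108.13763.

[3] J. A. Bárcena-Petisco, M. Tucsnak, On the homogenization of norm and time optimal controls for parabolic equations with oscillating coefficients, arXiv:2609.14622.

[4] J. Ben Amara, H. Bouzidi, Null boundary controllability of a one-dimensional heat equation with an internal point mass and variable coefficients, arXiv:1603.09501.

[5] P. Cannarsa, P. Martinez, J. Vancostenoble, Carleman estimates for a class of degenerate parabolic operators, *SIAM J. Control Optim.* 47 (2008), 1–19.

[6] H. O. Fattorini, D. L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, *Arch. Rational Mech. Anal.* 43 (1971), 272–292.

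[7] E. Fernández-Cara, E. Zuazua, Null and approximate controllability for weakly blowing up semilinear heat equations, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 17 (2000), 583–616.

[8] E. Fernández-Cara, E. Zuazua, On the null controllability of the one-dimensional heat equation with BV coefficients, *Comput. Appl. Math.* 21 (2002), 167–190.

[9] S. Fomin, Loop-erased walks and total positivity, *Trans. Amer. Math. Soc.* 353 (2001), 3563–3583.

[10] A. V. Fursikov, O. Yu. Imanuvilov, *Controllability of Evolution Equations*, Seoul National University, 1996.

[11] F. R. Gantmacher, M. G. Krein, *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, AMS Chelsea, 2002.

[12] E. N. Güichal, A lower bound of the norm of the control operator for the heat equation, *J. Math. Anal. Appl.* 110 (1985), 519–527.

[13] S. W. Hansen, J. de J. Martinez, Modeling of a heat equation with a Dirac density, arXiv:1506.07936.

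[14] S. W. Hansen, J. de J. Martinez, Null boundary controllability of a 1-dimensional heat equation with an internal point mass, arXiv:1506.07940.

[15] S. Karlin, J. McGregor, Coincidence probabilities, *Pacific J. Math.* 9 (1959), 1141–1164.

[16] G. Lebeau, L. Robbiano, Contrôle exact de l'équation de la chaleur, *Comm. Partial Differential Equations* 20 (1995), 335–356.

[17] J. Le Rousseau, Carleman estimates and controllability results for the one-dimensional heat equation with BV coefficients, *J. Differential Equations* 233 (2007), 417–447.

[18] X. Liu, X. Zhang, Local controllability of multidimensional quasi-linear parabolic equations, *SIAM J. Control Optim.* 50 (2012), 2046–2064.

[19] P. Martin, L. Rosier, P. Rouchon, Null controllability of one-dimensional parabolic equations by the flatness approach, *SIAM J. Control Optim.* 54 (2016), 198–220.

[20] S. Micu, E. Zuazua, On the lack of null-controllability of the heat equation on the half-line, *Trans. Amer. Math. Soc.* 353 (2001), 1635–1659.

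[21] J. Nash, Continuity of solutions of parabolic and elliptic equations, *Amer. J. Math.* 80 (1958), 931–954.

[22] A. Pinkus, *Totally Positive Matrices*, Cambridge University Press, 2010.

[23] B. Schwarz, Totally positive differential systems, *Pacific J. Math.* 32 (1970), 203–229.

[24] T. I. Seidman, Two results on exact boundary control of parabolic equations, *Appl. Math. Optim.* 11 (1984), 145–152.

[25] R. Temam, *Infinite-Dimensional Dynamical Systems in Mechanics and Physics*, 2nd ed., Springer, 1997.
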